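# Inequality Constraints and the Curse of Dimensionality in Causal Graphical Models With Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Semiparametric theory for hidden variable directed acyclic graphs (DAGs) is usually carried out in the nested Markov model, which keeps the equality constraints on the observed law and discards the inequality constraints. We show that discarding them changes rates of convergence. For every hidden variable DAG, with arbitrary hidden state spaces, we determine up to logarithmic factors how hard it is to estimate the observed law. We do this for smooth densities with bounded mechanisms and for categorical variables with many levels. In both cases the answer is an explicit graphical dimension that is bounded in terms of single vertices and their neighbors, whereas the nested Markov model pays for entire districts. It follows that every identifiable causal effect of a discrete treatment can be estimated at a rate whose exponent does not deteriorate with district size, and at rate $\sqrt n$ under a local condition. Finally, we exhibit three models with the same equality constraints and the same identifying functional in which the causal effect has three different minimax rates.

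**Keywords:** Unmeasured confounding; inequality constraints; nested Markov model; minimax rates; influence functions.

## 1. Introduction

In a causal model given by a DAG with hidden variables, the graph determines whether an average causal effect is a functional of the observed law (Tian and Pearl, 2002; Shpitser and Pearl, 2006). Bhattacharya, Nabi and Shpitser (2022) built a theory of estimation on this foundation. It includes doubly robust estimators for primal fixable treatments, weighting estimators for all identified effects of one treatment, and a test for nonparametric saturation. Other work accommodates flexible nuisance estimators (Jung et al., 2021; Guo and Nabi, 2024) and studies efficiency under Verma constraints (Nabi et al., 2026; Wei, 2026).

The guarantees for these estimators require nuisance functions to be learned quickly. With hidden variables, the nuisance functions condition on a Markov pillow, which consists of earlier members of a district and their parents. A district can be large even when each variable has few causes. The usual smoothness requirements then become prohibitive.

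This literature works in the nested Markov model (Richardson et al., 2023). The hidden variable model also obeys inequality constraints, such as those of Bell (1964) and Pearl (1995). There is a natural reason to ignore them. On a finite state space the two models have the same dimension (Evans, 2018), so the inequalities are inactive near an interior point.

We show that this reasoning fails when observed variables are continuous or have many levels. The inequality constraints then reduce the dimension of the estimation problem, and we compute the reduction exactly for every graph. The reduction can be arbitrarily large. It can make $\sqrt n$-inference possible where no estimator achieves it in the nested Markov model, and it occurs even in nonparametrically saturated graphs.

The closest finite sample results are those of Bhattacharyya et al. (2020, 2021). Their algorithms are computationally efficient, but the exponents in their bounds grow with district size. Rosset et al. (2017) bound the number of hidden states needed to represent a law exactly. Gains from low rank structure are known in tensor completion (Ghadermarzy et al., 2019) and density estimation (Vandermeulen and Ledent, 2021).

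Our upper bounds replace hidden variables by samples from their distributions. This idea is due to Maurey (Pisier, 1981) and also appears in Newman (1991) and Barron (1993). We combine it with the multi-index expansion of Haji-Ali et al. (2016). One of our lower bounds passes information through a graph by modular arithmetic, as in Evans (2021).

The paper proceeds as follows. Section 2 defines the models. Section 3 gives the two graphical dimensions and the corresponding minimax theorems. Section 4 treats arbitrary identified effects. Section 5 separates three models that share all equality constraints. Section 6 concludes, and the appendices contain the proofs.

## 2. Overview of Hidden Variable Models

### 2.1 DAGs with Hidden Variables

Let $\mathcal G$ be a DAG with observed vertices $V$ and hidden vertices $H$. We take the hidden variables to be independent roots with arbitrary state spaces and laws $\mu_h$, which loses no generality (Evans, 2016).

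Write $\operatorname{pa}(v)$ and $\operatorname{hid}(v)$ for the observed and hidden parents of $v$, and $\operatorname{ch}(h)$ for the children of $h$. Two distinct observed vertices are *siblings* if they share a hidden parent, and $\operatorname{sib}(v)$ is the set of siblings of $v$. Siblings are joined by a bidirected edge in the latent projection. The connected components of these edges are the *districts*, and $\operatorname{dis}(v)$ is the district of $v$. These relations extend to sets by taking unions. We put
$$S^+=S\cup\operatorname{pa}(S).$$

Each observed vertex has an integer dimension $\dim(v)\ge0$. We write $\dim(S)=\sum_{v\in S}\dim(v)$ and assume $\dim(V)\geq 1$. Densities, integrals and norms refer to the uniform probability measure on the observed state space. The hidden variable model consists of the densities
$$p(x)=\int\prod_{v\in V}f_v\big(x_v\mid x_{\operatorname{pa}(v)},\omega_{\operatorname{hid}(v)}\big)\prod_{h\in H}\mu_h(d\omega_h).\tag{1}$$
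We call the conditional densities $f_v$ *mechanisms*.

### 2.2 The Nested Markov Model

We use the recursive description of this model (Evans, 2018; Richardson et al., 2023). A function $q$ of $x_{S^+}$ that is a density in $x_S$ is *nested for $S$* if both of the following hold.

1. If the latent projection restricted to $S$ has several districts, then $q$ is a product of functions nested for those districts.
2. If $u\in S$ has no child in $S$, then $\int q\,dx_u$ is nested for $S\setminus\{u\}$.

The nested Markov model consists of the densities nested for $V$. It contains every density of the form (1). Each of its members is a product of conditional densities, one for each $v$ given its Markov pillow, and the factor for $v$ involves only $\operatorname{dis}(v)^+$. This is the *topological factorization*.

**Lemma 1 (A class of nested Markov densities).** *For each district $D$, let $q_D>0$ depend only on $x_{D^+}$. Suppose $\int q_D\,dx_u=1$ whenever $u\in D$ has no child in $D$. Then $\prod_Dq_D$ is in the nested Markov model.*

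### 2.3 Smoothness Classes

Except in Section 3.2, vertex $v$ takes values in $[0,1]^{\dim(v)}$ if $\dim(v)\geq1$. If $\dim(v)=0$, it takes values in a finite set with at least two elements.

Fix $s>0$, and fix $\Lambda\ge2$ at least as large as each finite state space. Consider the conditions
$$p\ge1/\Lambda,\qquad\|p\|_{C^s}\le\Lambda,\tag{2}$$
where the Hölder norm is taken in the continuous coordinates and includes the supremum norm. We compare two classes.

- $\mathcal N_s(\mathcal G)$ consists of the nested Markov densities satisfying (2).
- $\mathcal H_s(\mathcal G)$ consists of the densities (1) satisfying (2), with all $f_v\le\Lambda^2$.

No smoothness or positivity is required of the mechanisms. The bound $f_v\le\Lambda^2$ is automatic if $v$ is categorical or has no hidden parent. Thus, when all confounded variables are categorical, the two classes differ only through the inequality constraints of $\mathcal G$. For a confounded continuous variable, the bound is an additional assumption.

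Throughout, we observe $n$ independent draws, with $n$ sufficiently large, and $\mathbb P_n$ is their empirical mean. The constant $C$ may change from line to line. It depends only on the graph, the dimensions, $s$ and $\Lambda$.

## 3. The Effective Dimension of a Hidden Variable DAG

### 3.1 Smooth Densities

Let $\operatorname{dis}^i(v)$ be the set of vertices within $i$ bidirected edges of $v$, and put
$$D_i(v)=\dim\big(\operatorname{dis}^i(v)^+\big).$$
Define the *effective dimension*
$$d_s=\max_{v\in V}\ \inf_{j\ge1}\ \frac{2s+D_0(v)+\dots+D_{j-1}(v)}{j}.\tag{3}$$
Also let
$$d_0=\max_v\dim(\{v\}^+),\qquad d_\infty=\max_v\dim(\operatorname{dis}(v)^+).$$
Here $d_0$ is the dimension one would face with no confounding. Taking $j=1$ and $j\to\infty$ in (3) gives
$$d_0\le d_s\le\min(d_0+2s,\ d_\infty).\tag{4}$$

**Theorem 2 (Minimax rate for smooth densities).** *For every hidden variable DAG and every $s>0$,*
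$$\frac{n^{-2s/(2s+d_s)}}{C\log n}\ \le\ \inf_{\hat p}\sup_{p\in\mathcal H_s(\mathcal G)}\mathbb E\|\hat p-p\|_2^2\ \le\ Cn^{-2s/(2s+d_s)}(\log n)^C.$$
*The upper bound is attained by an estimator with values in $\mathcal H_s(\mathcal G)$. Over $\mathcal N_s(\mathcal G)$, the same risk is of exact order $n^{-2s/(2s+d_\infty)}$.*

By (4), confounding of any extent adds at most $2s$ to the dimension.

There is an equivalent form of (3). For each continuous coordinate $c$ of $\operatorname{dis}(v)^+$, let $r_c(v)$ be the least $i$ such that $c$ belongs to $\operatorname{dis}^i(v)^+$. Then
$$d_s=\max_{v\in V}\ \max\Big\{\sum_cz_c:\ 0\le z_c\le1,\ \ \sum_cz_c\,r_c(v)\le2s\Big\}.\tag{5}$$
Each vertex has a budget of $2s$, and each coordinate costs its distance from that vertex. The intuition is that resolving $M$ values of a coordinate across one bidirected edge shrinks a signal by $M^{-1/2}$. At resolution $1/m$, signals smaller than $m^{-s}$ no longer matter.

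Equation (5) also says exactly when the nested Markov model gives the correct exponent. This happens if and only if some $v$ with $\dim(\operatorname{dis}(v)^+)=d_\infty$ has $\sum_cr_c(v)\le2s$.

#### 3.1.1 Example: Two Confounded Measurements

Consider $X_1\to A_1\leftrightarrow A_2\leftarrow X_2$, with binary $A_i$ and $d$-dimensional $X_i$. Then $d_\infty=2d$ and $d_s=\min(d+2s,2d)$. For Lipschitz densities and $d=10$, the Bell inequalities reduce the dimension from $20$ to $12$.

### 3.2 Categorical Variables with Many Levels

We now drop smoothness, positivity and the bound on mechanisms. Let $v$ take values in
$$\mathcal X_v=\{-1,1\}\times\{0,\dots,m-1\}^{\dim(v)}.$$
Vertices of dimension zero are binary, and the others have many levels as $m$ grows. Define the *width*
$$w=\max_{v\in V}\ \min_{v\in S\subseteq V}\ \Big\{\dim(S^+)+\dim\big(\operatorname{sib}(S)\setminus S\big)\Big\}.\tag{6}$$
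A vertex outside $S$ that is both a parent and a sibling of $S$ is counted twice. For a given model, let $n(\varepsilon)$ be the least sample size at which the minimax $L^1$ risk is at most $\varepsilon$.

**Theorem 3 (Sample complexity for categorical variables).** *For every hidden variable DAG, every prime $m\ge5$ and every $\varepsilon\in(0,1/4)$, the hidden variable model satisfies*
$$\tfrac12m^{w}\ \le\ n(\varepsilon)\ \le\ C\varepsilon^{-4}m^{w}\log^C(m/\varepsilon).$$
*For the nested Markov model, the same bounds hold with $d_\infty$ in place of $w$.*

The formula differs from (3) because a variable with an unrestricted mechanism can relay many bits to its children.

If no parent of a vertex is also its sibling, the minimum in (6) is attained at $S=\{v\}$. If the latent projection is mb-shielded in the sense of Bhattacharya et al. (2022), then $w=d_\infty$. Indeed, the last vertex of a district $D$ then has every other element of $D^+$ as a parent or sibling.

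#### 3.2.1 Example: A Nonparametrically Saturated Graph

Take $V_1\to\dots\to V_k$, with $k\geq4$, all dimensions equal to one, and a hidden parent for each consecutive pair. The recursion of Section 2.2 visits only initial segments and imposes nothing. The nested Markov model is therefore saturated, and learning it takes about $m^k$ observations. Equation (6) gives $w=4$, so learning the hidden variable model takes about $m^4$.

### 3.3 Sampling the Hidden Variables

Both upper bounds use one expansion. For each $h$, independently draw $\omega_{h,1},\omega_{h,2},\dots$ from $\mu_h$. Let $\nu_{h,0}$ be the point mass at the first draw. For $l\geq1$, let $\nu_{h,l}$ be the empirical measure of the first $2^l$ draws minus that of the first $2^{l-1}$. This measure gives weight $-2^{-l}$ to each draw in the first half and $2^{-l}$ to each draw in the second half.

For a bounded function $K(\omega)$ and $l\in\{0,1,\dots\}^H$, put
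$$\Delta_l=\int K\,d\bigotimes_h\nu_{h,l_h},\qquad |l|=\sum_hl_h.$$

**Lemma 4 (Multi-index sampling).** *With $\mu=\bigotimes_h\mu_h$,*
$$\mathbb E\Delta_l^2\le2^{-|l|}\int K^2d\mu,\qquad \mathbb E\Big(\int K\,d\mu-\sum_{l\in\{0,\dots,L\}^H}\Delta_l\Big)^2\le|H|^2\,2^{-L}\sup K^2.$$

Thus only terms with small $|l|$ matter. In such a term, the hidden variables share one budget of states. The proofs use this budget to cut the graph into small pieces, with different cuts for different terms.

## 4. Estimation of Any Identified Causal Effect

Let $T$ be a set of categorical treatments and $Y$ a bounded outcome. Suppose $\psi(t)=\mathbb E[Y(t)]$ is identified in $\mathcal G$. The identification algorithm then gives
$$\psi(t)=\Psi(p)=\int y\,F(p)(x)\,dx,$$
where $F(p)$ is built from $p$ by finitely many products, quotients, integrations over coordinates, and evaluations at $T=t$ (Shpitser and Pearl, 2006; Richardson et al., 2023). The formula may contain free variables on which its value does not depend within the model. We integrate these out.

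The next lemma is a standard von Mises expansion, stated for all such formulas at once.

**Lemma 5 (Expansion of identifying functionals).** *For each density $p$ with $1/\Lambda\le p\le\Lambda$, there is a function $U_p$ with $|U_p|\le C$ and $\int U_p\,p=0$. For any two such densities,*
$$\Big|\Psi(q)+\int U_q\,p-\Psi(p)\Big|\le C\|q-p\|_2^2,\qquad\|U_q-U_p\|_2\le C\|q-p\|_2.$$

The function $U_p$ is the nonparametric influence function of $\Psi$. If the treatment is primal fixable and each factor in the formula conditions on the whole past, it is the influence function behind the augmented primal IPW estimator.

We use cross-fitting (Chernozhukov et al., 2018). Split the sample into halves $I_1$ and $I_2$. Let $\hat p_j$ be the estimator of Theorem 2 computed without $I_j$, and set
$$\hat\psi=\frac1n\sum_{j=1}^2\sum_{i\in I_j}\Big\{\Psi(\hat p_j)+U_{\hat p_j}\big(X^{(i)}\big)\Big\}.$$

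**Theorem 6 (Rates for every identified effect).** *For every hidden variable DAG and every identified $\psi(t)$,*
$$\sup_{p\in\mathcal H_s(\mathcal G)}\mathbb E\big|\hat\psi-\psi(t)\big|\le C\Big\{n^{-1/2}+n^{-2s/(2s+d_s)}(\log n)^C\Big\}.$$
*In particular:*

1. *The risk is at most $Cn^{-2s/(4s+d_0)}(\log n)^C$, whatever the pattern of confounding.*
2. *If $d_s<2s$, then $\hat\psi-\psi(t)=\mathbb P_nU_p+o_P(n^{-1/2})$ uniformly over $\mathcal H_s(\mathcal G)$. This holds whenever $D_0(v)+D_1(v)<2s$ for every $v$.*

The last condition involves only a vertex, its siblings and their parents. Under it, $\hat\psi$ is $\sqrt n$-consistent and asymptotically normal, however large the Markov pillows are.

## 5. Three Models with the Same Equality Constraints

Let $X_1,\dots,X_k$ be unconfounded roots with values in $[0,1]^d$. Take two sequences of binary variables,
$$(A_1,\dots,A_k,T)\qquad\text{and}\qquad(B_1,\dots,B_k,Y).$$
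Within each sequence, draw an edge from every variable to every later one. Add the edges $X_i\to A_i$, $X_i\to B_i$ and $T\to Y$. We consider two patterns of confounding.

- In $\mathcal G_{\rm chain}$, each consecutive pair in each sequence has its own hidden parent.
- In $\mathcal G_{\rm common}$, each sequence has one hidden parent shared by all its members.

Every set visited by the recursion of Section 2.2 meets each sequence in an initial segment. Such a segment is bidirected-connected in both graphs. The two graphs therefore have the same nested Markov model, and we write $\mathcal N_s$ for its smoothness class.

In both graphs $T$ is fixable, and $\psi(1)$ is identified by adjusting for $(X,A,B)$. All confounded variables are binary, so the bound on mechanisms imposes nothing.

**Theorem 7 (Separation of minimax rates).** *Let $\mathcal R_n(\mathcal P)=\inf_{\hat\psi}\sup_{p\in\mathcal P}\mathbb E|\hat\psi-\psi(1)|$.*

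1. *If $s>2d$, then $\mathcal R_n(\mathcal H_s(\mathcal G_{\rm chain}))\le Cn^{-1/2}$ for every $k$.*
2. *If $k\ge4+4s/d$, then*
$$\frac{n^{-2s/(4s+d)}}{C\log n}\le\mathcal R_n(\mathcal H_s(\mathcal G_{\rm common}))\le Cn^{-2s/(4s+d)}(\log n)^C.$$
3. *For all $s$ and $k$, $\mathcal R_n(\mathcal N_s)\ge C^{-1}n^{-4s/(4s+kd)}$.*

Part 2 shows that the first bound in Theorem 6 is optimal, up to logarithms, among graphs with a given $d_0$. Part 3 is the lower bound of Robins et al. (2009), embedded in this graph.

### 5.1 Example: One Hundred Covariates

Take $d=1$, $s=3$ and $k=100$.

| Model | Minimax error for $\psi(1)$ |
|---|---|
| $\mathcal H_s(\mathcal G_{\rm chain})$ | at most of order $n^{-1/2}$ |
| $\mathcal H_s(\mathcal G_{\rm common})$ | $n^{-6/13}$, up to logarithms |
| Their shared nested Markov model | at least of order $n^{-3/28}$ |

No analysis based only on equality constraints can distinguish these three problems.

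## 6. Conclusions

The nested Markov model captures identification and equality constraints, but it can greatly overstate the difficulty of estimation. We found the dimension that governs estimation of the observed law in every hidden variable DAG, and used it to obtain rates for every identified effect of a discrete treatment.

The results have limits. Theorem 6 is sharp in the worst case over graphs, but a particular effect may admit a faster rate. We do not claim that its estimator has the smallest asymptotic variance when equality constraints are present. The constants and logarithmic powers depend on the graph. Finally, the estimators search over large finite sets, and whether polynomial time procedures can achieve the same gains is open.

## Appendix A. Standard Tools

A $\delta$-*net* of a class is a subset that comes within $\delta$ of every member.

**(T1)** If densities bounded by $\Lambda$ have an $L^2$ $\delta$-net of size $N$, some estimator with values in the net satisfies
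$$\mathbb E\|\hat p-p\|_2^2\le C\{\delta^2+\log(2N)/n\}.$$
To see this, minimize $\|q\|_2^2-2\mathbb P_nq$ over the net. If $q^*$ is the net point closest to $p$, then $\|\hat p-p\|_2^2\le\delta^2+2(\mathbb P_n-P)(\hat p-q^*)$. Put $a=(x+\log N)/n$. By Bernstein's inequality and a union bound, the last term is at most $C(\|\hat p-q^*\|_2\sqrt a+a)$ with probability at least $1-e^{-x}$. Solve for $\|\hat p-p\|_2^2$ and integrate over $x$.

**(T2)** If a class has an $L^1$ $\delta$-net of size $N$, some estimator has $L^1$ risk at most $3\delta+C\sqrt{\log(2N)/n}$ (Yatracos, 1985).

**(T3)** Suppose a class contains $N\ge3$ densities at pairwise $L^2$ distance at least $\eta$. If each has Kullback–Leibler divergence at most $(\log N)/(10n)$ from a common density, the minimax squared $L^2$ risk is at least $\eta^2/C$. This is Fano's method (Tsybakov, 2009, Chapter 2).

**(T4)** A Hölder ball of order $s$ on $[0,1]^d$ has a supremum norm $\delta$-net of logarithmic size at most $C\delta^{-d/s}$ (Kolmogorov and Tikhomirov, 1959).

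## Appendix B. Proofs

### Lemma 1 (A class of nested Markov densities)

Each $q_D$ is nested for $D$, because the margins that must be checked are constant. This gives the first condition.

Suppose $u\in D$ has no child in $V$. Only $q_D$ depends on $x_u$, so integrating over $x_u$ replaces $q_D$ by $1$. Deleting $u$ leaves the other districts unchanged. The margin therefore satisfies the hypothesis on $V\setminus\{u\}$, and induction on $|V|$ gives normalization and the second condition. ∎

### Lemma 4 (Multi-index sampling)

For a fixed function $g$, the second moment of $\int g\,d\nu_{h,l}$ is $\int g^2d\mu_h$ if $l=0$, and $2^{-l}\operatorname{Var}_{\mu_h}(g)$ if $l\geq1$. In both cases it is at most $2^{-l}\int g^2d\mu_h$. Apply this to one $h$ at a time, conditioning on the other samples. This proves the first bound.

The sum in the second bound telescopes to the integral of $K$ against a product of empirical measures, each with $2^L$ draws. Replace these measures by the $\mu_h$ one at a time. Each replacement has root mean square error at most $2^{-L/2}\sup|K|$. ∎

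### Theorem 2 (Minimax rate for smooth densities)

#### Equivalence of (3) and (5)

Fix $v$ and write $r_c=r_c(v)$. Since $D_i(v)$ counts the coordinates with $r_c\leq i$, every feasible $z$ satisfies
$$j\sum_cz_c\le\sum_cz_cr_c+\sum_c(j-r_c)_+\le2s+\sum_{i<j}D_i(v).$$
If $\sum_cr_c\le2s$, take $z\equiv1$. Its value is the limit of the ratio in (3) as $j\to\infty$.

Otherwise, fill the coordinates in increasing order of $r_c$ until the budget is spent. For some $j\geq1$, we then have $z_c=1$ when $r_c<j$ and $z_c=0$ when $r_c>j$. Both inequalities above are equalities for this $j$.

#### Upper bound for the hidden variable model

We show that, for small $\delta$, the class has an $L^2$ $C\delta$-net of size $N$ with
$$\log N\le C\delta^{-d_s/s}\log^C(1/\delta).\tag{7}$$
The result then follows from (T1) with $\delta=n^{-s/(2s+d_s)}$.

*Step 1: restriction to a grid.* Choose a multiple $m$ of $\lceil s\rceil$ of order $\delta^{-1/s}$. Restrict each continuous coordinate to the points $(i-\frac12)/m$, $1\leq i\leq m$. Let $\|\cdot\|_{\rm grid}$ be the root mean square over the resulting finite space. For $p,q$ in the class,
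$$\|p-q\|_2\le C\big(\|p-q\|_{\rm grid}+m^{-s}\big).\tag{8}$$
Indeed, tile the domain by cubes with $\lceil s\rceil$ grid points per side. On each cube, $p-q$ is within $Cm^{-s}$ of a polynomial of degree less than $\lceil s\rceil$. On these polynomials, the continuous and discrete root mean squares are equivalent norms, with constants independent of scale.

Equation (1) holds almost everywhere. It therefore holds at all points of some arbitrarily small translate of the grid. By continuity, $p$ is within $\delta$ on the grid of an array
$$\bar p(x)=\int K(x;\omega)\,d\mu,\qquad K(x;\omega)=\prod_vf_v\big(x_{\{v\}^+},\omega_{\operatorname{hid}(v)}\big),\qquad0\le f_v\le\Lambda^2.$$

*Step 2: truncation.* Apply Lemma 4 at every grid point, using the same draws. This gives
$$\mathbb E\Big\|\bar p-\sum_{|l|\le L}\Delta_l\Big\|_{\rm grid}\le C\sum_{|l|>L}2^{-|l|/2}\le CL^{|H|}2^{-L/2}.$$
The right side is at most $\delta$ for some
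$$L\le2s\log_2m+\lambda,\qquad\lambda=C\log\log(1/\delta).$$
Fix draws for which the error is at most $\delta$.

*Step 3: partitioning the graph.* Fix $l$ with $|l|\le L$. Let $\partial S$ be the set of hidden vertices with children both inside and outside $S$, and put
$$\varphi(S)=\dim(S^+)\log_2m+\sum_{h\in\partial S}l_h.$$
The children of a hidden vertex are mutual siblings, so their distances from any $v$ in their district differ by at most one. The sets $\partial\operatorname{dis}^i(v)$, $i\ge0$, are therefore disjoint. Hence, for every $j$,
$$\sum_{i<j}\varphi(\operatorname{dis}^i(v))\le\Big(2s+\sum_{i<j}D_i(v)\Big)\log_2m+\lambda.$$
By (3), every vertex lies in a set $S$ with $\varphi(S)\le\tau$, where $\tau=d_s\log_2m+\lambda$.

A standard uncrossing argument turns this cover into a partition. The indicator of $h\in\partial S$ is submodular in $S$ and unchanged by complementation, while $\dim(S^+)$ is monotone. It follows that
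$$\varphi(S\setminus S')+\varphi(S'\setminus S)\le\varphi(S)+\varphi(S').$$
When two sets overlap, we can thus remove the overlap from one of them without increasing its value. Repeating this yields a partition of $V$ whose blocks all satisfy $\varphi\le\tau$. The partition depends on $l$ and $m$, but not on $p$.

*Step 4: counting.* For each block $S$, integrate $\prod_{v\in S}f_v$ against $\nu_{h,l_h}$ for every $h$ whose children all lie in $S$. The result is a table indexed by $x_{S^+}$ and by the draws of the hidden variables in $\partial S$. It has at most $C2^\tau$ entries, each bounded by $\Lambda^{2|S|}$.

The array $\Delta_l$ is an average of products of these tables, with signs that do not depend on $p$. Rounding all entries to multiples of $\delta/(L+1)^{|H|}$ therefore changes $\sum_{|l|\le L}\Delta_l$ by at most $C\delta$. The total number of entries is at most
$$C(L+1)^{|H|}2^\tau\le Cm^{d_s}\log^C(1/\delta),$$
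and each requires $C\log(1/\delta)$ bits.

For each rounded description that occurs, choose one member of the class having that description. By (8), these members form a $C\delta$-net. This proves (7).

#### Lower bound for the hidden variable model

Take $v$ and $z$ attaining (5), and let $D=\operatorname{dis}(v)$. Put $m=n^{1/(2s+d_s)}$, and let $M_c$ be the largest power of two not exceeding $m^{z_c}$. Then
$$M:=\prod_cM_c\ge m^{d_s}/C,\qquad\alpha:=\prod_cM_c^{-r_c/2}\ge m^{-s}.$$
Divide coordinate $c$ into $M_c$ equal cells. Let $I_c(x)$ be the index of its cell, and let $I(x)=(I_c(x))_c$.

Fix a nonzero smooth function $b$, compactly supported in $(0,1)$, with $|b|\le1$ and $\int b=0$. Let $e(x)$ be the product of the following factors:

- $b(M_cx_c\bmod1)$, for each continuous coordinate $c$ of $D^+$;
- a fixed nonzero function of $x_u$ with mean zero and absolute value at most one, for each categorical $u\in D$.

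Write $e=\prod_{u\in D}e_u$ by giving each $u\in D$ its own factors, and giving each factor from outside $D$ to one child in $D$. Then $\int\gamma e_u\,dx_u=0$ for every function $\gamma$ of the cell indices.

Fix an array $\theta\in[-1,1]^M$. We assign multipliers to the vertices of $D$ as follows. All new hidden quantities are independent, and each is stored in a hidden parent shared by the two vertices that use it.

1. For each coordinate $c$, choose a bidirected path $v=u_0,u_1,\dots,u_{r_c}$ such that $c$ belongs to $\{u_{r_c}\}^+$. For $1\le i\le r_c$, let $u_{i-1}$ and $u_i$ share a uniform index $J_{c,i}\in\{1,\dots,M_c\}$. Set $J_{c,r_c+1}=I_c(x)$.
2. Let $W_c$ be a Hadamard matrix of order $M_c$. Give $u_i$ the multiplier $W_c(J_{c,i+1},J_{c,i})$, for $1\le i\le r_c$.
3. Give $v$ the multiplier $\theta((J_{c,1})_c)$.
4. For each edge of a bidirected spanning tree of $D$, give both endpoints a shared fair sign.

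Let $\gamma_u$ be the product of the multipliers given to $u$. Use the mechanism $f_u=1+\gamma_ue_u$ for $u\in D$, and $f_u=1$ elsewhere. These are conditional densities bounded by $2$.

Expand $\prod_uf_u$ over subsets of $D$. Every nonempty proper subset cuts a tree edge, so its term has mean zero. Averaging the remaining term over the indices $J$ gives
$$p=1+\alpha\,e(x)\,(O\theta)(I(x)),\qquad O=\bigotimes_c\big(M_c^{-1/2}W_c\big)^{r_c}.$$
The matrix $O$ is orthogonal.

By Hoeffding's inequality, at least half of all $\sigma\in\{-1,1\}^M$ satisfy $\|O^\top\sigma\|_\infty\le2\sqrt{\log(2M)}$. Put
$$a=\frac{m^{-s}}{2\sqrt{\log(2M)}}.$$
For each such $\sigma$, the choice $\theta=(a/\alpha)O^\top\sigma$ is allowed and yields
$$p_\sigma=1+a\,e(x)\,\sigma(I(x)).\tag{9}$$
Since $\|p_\sigma-1\|_{C^s}\le Cam^s\to0$, these densities belong to $\mathcal H_s(\mathcal G)$ for large $n$.

A Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of the cube. We can therefore select at least $\frac12e^{M/8}$ allowed vectors at pairwise distance at least $M/4$. Their densities are at $L^2$ distance at least $a/C$. Each has divergence at most $a^2$ from the uniform density, and $na^2\le CM/\log(2M)=o(M)$. Thus (T3) gives risk at least $a^2/C$, as claimed.

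#### The nested Markov model

Each factor of the topological factorization is a ratio of margins of $p$. By (2), it has bounded Hölder norm, and it involves at most $d_\infty$ continuous coordinates. Now (T4) and (T1) give the upper bound.

For the lower bound, choose $D$ with $\dim(D^+)=d_\infty$. Use (9) with every $M_c$ equal to $m=\lceil n^{1/(2s+d_\infty)}\rceil$, and with $a$ a small multiple of $m^{-s}$. By Lemma 1, every $p_\sigma$ belongs to $\mathcal N_s(\mathcal G)$. The same application of (T3) completes the proof. ∎

### Theorem 3 (Sample complexity for categorical variables)

#### Upper bound for the hidden variable model

In this part we work with probability mass functions. Add to $H$ a private noise variable for each vertex. Each $X_v$ is then a deterministic function of its observed and hidden parents, and the observed vector is a function $X(\omega)$.

Apply Lemma 4 to $K(x;\omega)=\mathbb I\{X(\omega)=x\}$. For every $F\subseteq H$, we claim that
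$$\mathbb E\|\Delta_l\|_1\le\Big(|\mathcal X_{\operatorname{ch}(F)}|\,2^{-|l_F|}\Big)^{1/2},\qquad |l_F|=\sum_{h\in F}l_h.\tag{10}$$
The absolute weights in each $\nu_{h,l_h}$ sum to one. By the triangle inequality, it suffices to prove (10) with the hidden variables outside $F$ held fixed. The vector $X$ is then determined by $X_{\operatorname{ch}(F)}$, so its law $q$ has at most $|\mathcal X_{\operatorname{ch}(F)}|$ atoms. Lemma 4 bounds the expected norm by $2^{-|l_F|/2}\sum_x\sqrt{q(x)}$. The Cauchy–Schwarz inequality gives (10).

Choose $L\le C\log(m/\varepsilon)$ so that the sum over $l\in\{0,\dots,L\}^H$ has expected $L^1$ error at most $\varepsilon$. Put $\Theta=(L+1)^{2|H|}\varepsilon^{-2}$. Retain $l$ only if
$$2^{|l_F|}\le\Theta\,|\mathcal X_{\operatorname{ch}(F)}|\quad\text{for every }F\subseteq H.\tag{11}$$
By (10), the discarded terms have total expected norm at most $\varepsilon$. For some draws, the retained terms therefore approximate the law within $2\varepsilon$.

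For each $v$, choose a set $S$ attaining the minimum in (6). Substitute the structural equations of $S$ into one another. This expresses $X_v$ as a function of $\omega_{\operatorname{hid}(S)}$ and of the ancestors of $v$ in $\operatorname{pa}(S)\setminus S$.

We have $\operatorname{ch}(\operatorname{hid}(S))=S\cup\operatorname{sib}(S)$. For a retained $l$, inequality (11) shows that the table of this function, on the draws used by $\Delta_l$, has at most
$$\Theta\,|\mathcal X_{\operatorname{pa}(S)\setminus S}|\,|\mathcal X_{S\cup\operatorname{sib}(S)}|\le C\Theta m^w$$
entries. Evaluating the tables in topological order determines $X$ at every combination of these draws. They therefore determine $\Delta_l$.

All retained terms can thus be described with $C\varepsilon^{-2}m^w\log^C(m/\varepsilon)$ bits. Choosing one law for each description gives a $4\varepsilon$-net. Apply (T2) and rescale $\varepsilon$.

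#### Lower bound for the hidden variable model

It suffices to place in the model all densities
$$p_\sigma=1+\tfrac12\,\sigma(Z)\,\zeta,\qquad\sigma\in\{-1,1\}^M,\tag{12}$$
with $M\ge m^w$. Here $Z$ and $\zeta$ are fixed functions of the observations. Under the uniform law, $Z$ is uniform on $M$ values and $\zeta$ is an independent fair sign.

To see that this suffices, draw $\sigma$ uniformly. If $n\le M/2$, at least half the values of $Z$ are unseen, and their signs remain fair given the data. Each contributes at least $1/(2M)$ to the expected loss. The risk is therefore at least $1/4$.

Let $v$ attain the maximum in (6), and put $N=\dim(V\setminus\{v\})$. Let $X\in\mathbb F_m^N$ collect the $m$-valued coordinates of the other vertices. Let $\xi\in\mathbb F_m^N$ be uniform, with the same index set, and call its entries *keys*.

We generate $X$ from $N$ linear equations $PX=Q\xi$. Each $u\ne v$ owns $\dim(u)$ equations. They may involve the entries of $X$ belonging to $u$ or its parents, and the keys belonging to $u$ or its siblings.

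Vertex $v$ *reads* the entries of $X$ belonging to its parents and the keys belonging to its siblings. The number of unknowns it reads is
$$\rho=\dim(\operatorname{pa}(v))+\dim(\operatorname{sib}(v)).$$

Form the bipartite graph joining each equation to the unread unknowns it may involve. Suppose $S$ consists of $v$ and some other vertices of positive dimension. Those other vertices own $\dim(S)-\dim(v)$ equations, which have
$$\dim(S^+)+\dim(S\cup\operatorname{sib}(S))-2\dim(v)-\rho$$
neighbors. By (6), the number of equations exceeds the number of neighbors by at most $\rho+\dim(v)-w$. Equations with the same owner have the same neighbors. The defect form of Hall's theorem therefore gives a matching of size at least
$$N-\rho-\dim(v)+w.$$

We now use the link between matchings and generic rank (Edmonds, 1967). Place distinct indeterminates at the diagonal positions of $P$ and $Q$ and at the matched positions. Set all other entries to zero. Then $\det P$, $\det Q$ and the matched minor of $[P,-Q]$ are nonzero polynomials. Their product has degree at most three in each indeterminate. Since $m\ge5$, some assignment in $\mathbb F_m$ makes all three nonzero.

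This system can be implemented in $\mathcal G$. Each key is used by its owner and at most one sibling, because read keys are unmatched. It can therefore be stored in a hidden parent or in private noise. Moreover, $P$ is invertible and block triangular, so each vertex can solve its own equations.

Since $P$ and $Q$ are invertible, $X$ is uniform and determines $\xi$. The solution space has dimension $N$. The solutions whose read unknowns all vanish form a subspace of dimension at most
$$(2N-\rho)-\big(N-\rho-\dim(v)+w\big)=N+\dim(v)-w.$$
The vector read by $v$ is thus a linear function of $X$ of rank at least $w-\dim(v)$.

Let the $m$-valued coordinates of $v$ be independent and uniform. Let $Z$ consist of these coordinates and the read vector, so that $Z$ is uniform on at least $m^w$ values. Give the sign $\zeta$ of $v$ conditional mean $\sigma(Z)/2$, and make all other signs independent and fair. This realizes (12).

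#### The nested Markov model

The topological factorization has at most $Cm^{d_\infty}$ table entries. Rounding them gives an $\varepsilon$-net of logarithmic size $Cm^{d_\infty}\log(m/\varepsilon)$, and (T2) applies.

For the lower bound, take a district $D$ with $\dim(D^+)=d_\infty$. Let $Z$ collect the $m$-valued coordinates of $D^+$, and let $\zeta$ be the product of the signs in $D$. By Lemma 1, the model contains (12). ∎

### Lemma 5 (Expansion of identifying functionals)

Every intermediate expression $F$ is twice differentiable on an $L^\infty$ neighborhood of the convex set $\{1/\Lambda\le p\le\Lambda\}$. We claim that on this set
$$1/C\le F\le C,\qquad\|F'a\|_r\le C\|a\|_r\ \ (r=1,2),\qquad\|F''(a,b)\|_1\le C\|a\|_2\|b\|_2.$$
These bounds hold for $F(p)=p$. Integration and evaluation of a categorical coordinate preserve them, since both are positive linear maps that fix constants and are bounded on $L^1$ and $L^2$. Products and reciprocals preserve them by the Cauchy–Schwarz inequality and the identities
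$$(FG)''(a,b)=F''(a,b)G+(F'a)(G'b)+(F'b)(G'a)+FG''(a,b),$$
$$(1/F)''(a,b)=2(F'a)(F'b)/F^3-F''(a,b)/F^2.$$
This proves the claim by induction on the formula.

The derivative $\Psi'(p)$ is bounded on $L^1$, so it is represented by a bounded function $\phi_p$. Put $U_p=\phi_p-\int\phi_p\,p$. Taylor's theorem at $q$ gives the first inequality of the lemma. Integrating the bound on $\Psi''$ along the segment from $p$ to $q$ gives $\|\phi_q-\phi_p\|_2\le C\|q-p\|_2$, and hence the second. ∎

### Theorem 6 (Rates for every identified effect)

Let $\eta_n^2$ be the upper bound in Theorem 2. Condition on $\hat p_j$ and apply Lemma 5 on the half $I_j$. The error on that half is the sum of three terms:

- the average of $U_p$;
- a centered average of $U_{\hat p_j}-U_p$, with conditional standard deviation at most $Cn^{-1/2}\|\hat p_j-p\|_2$;
- a remainder bounded by $C\|\hat p_j-p\|_2^2$.

Consequently,
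$$\mathbb E\big|\hat\psi-\psi(t)-\mathbb P_nU_p\big|\le C\big(n^{-1/2}\eta_n+\eta_n^2\big).$$
Since $|U_p|\le C$, the risk bound follows. Part 1 follows from (4).

If $d_s<2s$, then $\eta_n^2=o(n^{-1/2})$, which gives the expansion in part 2. The local condition implies $d_s<2s$ by taking $j=2$ in (3). ∎

### Theorem 7 (Separation of minimax rates)

#### Upper bounds

In $\mathcal G_{\rm chain}$, every vertex has $D_0(v)\le d$ and $D_1(v)\le3d$. In $\mathcal G_{\rm common}$, we have $d_0=d$. Both upper bounds follow from Theorem 6.

#### A family of alternatives

Code $A_i,B_i$ as signs and $T,Y$ as elements of $\{0,1\}$. For a function $g$ of the covariates with $|g|\le1/2$ and $\int g=0$, put
$$p_g=1+g(x)\chi(t,y),\qquad\chi(1,1)=0,\quad\chi(1,0)=2,\quad\chi(0,0)=\chi(0,1)=-1.$$
Under $p_g$, the covariates are uniform and the $A_i,B_i$ are independent fair signs. Also,
$$P(T=1\mid x)=\frac{1+g}{2},\qquad P(Y=1\mid T=1,x)=\frac1{2(1+g)},\qquad P(Y=1\mid T=0,x)=\frac12.$$
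It follows that
$$\Psi(p_g)-\Psi(p_0)=\frac12\int\frac{g^2}{1+g}\ge\frac13\|g\|_2^2.\tag{13}$$

Draw $g$ from a prior with $\|g\|_2^2=\gamma$ almost surely, and let $g'$ be an independent copy. Since $\int\chi^2=3/2$, the chi-squared divergence of the $n$-sample mixture from $p_0^{\otimes n}$ is
$$\mathbb E\big(1+\tfrac32\langle g,g'\rangle\big)^n-1\le\mathbb E\exp\big(\tfrac32n\langle g,g'\rangle\big)-1.\tag{14}$$
Suppose (14) is at most $1/4$, and $p_g$ lies in the class with prior probability at least $3/4$. After conditioning the prior on this event, the mixture is within total variation $1/2$ of $p_0^{\otimes n}$. By (13), the risk at $p_0$ plus the average risk over the alternatives is at least $\gamma/6$. Hence $\mathcal R_n\ge\gamma/12$.

Below, $b$ is the function from the proof of Theorem 2, and $\beta=(\int b^2)^{kd}$.

#### The nested Markov model

Within the two nontrivial districts, the only vertices with no child in their own district are $T$ and $Y$. By Lemma 1, every positive $p_g$ is nested Markov.

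Divide $[0,1]^{kd}$ into $m^{kd}$ equal cubes with independent fair signs $\sigma$, and take
$$g=\epsilon\,m^{-s}\sigma(I(x))\prod_cb(mx_c\bmod1).$$
For a small constant $\epsilon$, all these laws belong to $\mathcal N_s$, and $\gamma=\epsilon^2\beta m^{-2s}$. The inner product $\langle g,g'\rangle$ is $\gamma$ times an average of $m^{kd}$ fair signs. Thus (14) is at most $\exp(Cn^2m^{-4s-kd})-1$. Taking $m$ to be a large multiple of $n^{2/(4s+kd)}$, rounded up, proves part 3.

#### Realizing alternatives in $\mathcal G_{\rm common}$

We claim that $p_g$ has the form (1) whenever
$$g(x)=\frac1{2R}\sum_{j=1}^R\prod_{i=1}^ka_{ij}(x_i),\qquad|a_{ij}|\le1.\tag{15}$$

Let the first hidden variable contain a uniform index $J\in\{1,\dots,R\}$ and independent fair signs $\xi_1,\dots,\xi_k$. Vertex $A_i$ draws a sign $\alpha_i$ with mean $a_{iJ}(X_i)$ and outputs $\xi_i\alpha_i$. The treatment recovers the $\alpha_i$ and equals one with probability $\frac12+\frac14\prod_i\alpha_i$. This gives $P(T=1\mid x)=(1+g)/2$.

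Let the second hidden variable contain an integer $\ell\ge1$ with probability $2^{-\ell}$, independent uniform indices $J_1,J_2,\dots$, and fair signs $\xi_i'$. Vertex $B_i$ draws a sign $\alpha_i'$ with mean $\prod_{q\le\ell}a_{iJ_q}(X_i)$ and outputs $\xi_i'\alpha_i'$.

If $T=0$, let $Y$ be a fair coin. If $T=1$, set $2Y-1=(-1)^\ell\prod_i\alpha_i'$. Then
$$\mathbb E[2Y-1\mid T=1,x]=\sum_{\ell\ge1}2^{-\ell}(-2g)^\ell=-\frac g{1+g},$$
as required. The signs $\xi_i,\xi_i'$ make $(A,B)$ uniform and independent of $(X,T,Y)$. This proves the claim.

#### The lower bound in $\mathcal G_{\rm common}$

Let $m$ be the least power of two with $m^{4s+d}\ge4n$. Put
$$M=m^d,\qquad R=\lceil C_1m^{2s}\log m\rceil,\qquad\kappa=\lfloor2s/d\rfloor+3,$$
where $C_1$ is a large constant. By assumption $k-\kappa\ge\kappa-2$, and for large $n$ we have $R\le M^{\kappa-2}$.

Divide the range of each $X_i$ into $M$ equal cubes. In (15), take
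$$a_{ij}(x_i)=\sigma_{ij}(I(x_i))\prod_{c=1}^db(mx_{ic}\bmod1).$$
For $i\le\kappa$, the vectors $\sigma_{ij}\in\{-1,1\}^M$ are independent and uniform. For $i>\kappa$, they are fixed rows of a Hadamard matrix, chosen so that the tuples $(\sigma_{ij})_{i>\kappa}$ differ for different $j$. This is possible because $R\le M^{k-\kappa}$.

Terms with different $j$ are then orthogonal. Hence
$$\gamma=\frac\beta{4R},\qquad\langle g,g'\rangle=\frac{\beta}{4R^2}\sum_{j=1}^R\prod_{i=1}^\kappa\rho_{ij},$$
where the $\rho_{ij}$ are independent averages of $M$ fair signs.

On each of the $M^k$ product cubes, the coefficient of the bump in $g$ is $(2R)^{-1}$ times a sum of $R$ independent fair signs. Fix a small $\epsilon>0$. For $C_1$ large enough, Hoeffding's inequality and a union bound show that all coefficients are at most $\epsilon m^{-s}$ in absolute value with probability at least $3/4$. On this event, $p_g\in\mathcal H_s(\mathcal G_{\rm common})$.

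It remains to bound (14). Put $\lambda=3n\beta/(8R^2)$. Since $R^2M\ge4n$, we have $\lambda\le M/10$. An average $\rho$ of $M$ fair signs satisfies
$$\mathbb Ee^{u\rho}\le e^{u^2/(2M)}\quad(u\in\mathbb R),\qquad\mathbb Ee^{u\rho^2}\le(1-2u/M)^{-1/2}\quad(0\le u<M/2).$$
Apply these to independent copies $\rho_1,\rho_2$, conditionally on $z=\rho_3\cdots\rho_\kappa\in[-1,1]$. This gives
$$\mathbb E\big[e^{\lambda z\rho_1\rho_2}\mid z\big]\le\big(1-\lambda^2z^2/M^2\big)^{-1/2}\le1+\lambda^2z^2/M^2.$$
Since $\mathbb Ez^2=M^{2-\kappa}$, independence across $j$ yields
$$\mathbb E\exp\big(\tfrac32n\langle g,g'\rangle\big)\le\big(1+\lambda^2M^{-\kappa}\big)^R\le\exp\big(RM^{2-\kappa}/100\big)\le e^{1/100}.$$
Thus (14) is below $1/4$, and
$$\mathcal R_n(\mathcal H_s(\mathcal G_{\rm common}))\ge\frac\beta{48R}\ge\frac{n^{-2s/(4s+d)}}{C\log n}.\qquad∎$$
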